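# The Cost of Minimizing PAC-Bayes Margin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Catoni (*PAC-Bayes Bounds for Supervised Classification*, 2015) defines a linear classifier by minimizing a non-convex PAC-Bayes bound, and then turns to the hinge loss for speed. We determine how fast the non-convex minimization can be carried out. Let $n$ be the sample size, $\beta$ the inverse variance of the prior, and $K$ a bound on the sum of the divergence and confidence terms at a minimizer. For accuracy $n^{-2}$, the logarithm of the worst-case time is $K+K^{3/4}n^{1/4}e^{-\beta/4}$ when the inverse temperature is tuned, and $K+n\lambda e^{-\beta/2}$ when it is fixed at $\lambda\le1$, up to powers of $\log n$ and $2+\beta$. The upper bounds are unconditional. The lower bounds assume the exponential time hypothesis, parameters that depend regularly on $n$, a penalty tending to zero, and $K$ larger than a fixed power of $(2+\beta)\log n$.

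## 1 Minimizing PAC-Bayes Criteria

Consider a sample $(x_i,y_i)_{i=1}^n$ in $(\mathbb R^d\setminus\{0\})\times\{-1,+1\}$, with $n\ge5$, and a confidence parameter $\epsilon\in(0,1)$. Following [7, 8], Catoni [2] takes as prior the centered Gaussian measure with covariance $\beta^{-1}\mathbf{Id}$, and as posterior its translate by $\theta$. Let $\varphi$ be the standard Gaussian tail function and $\psi=-\varphi'$ the density. Put

$$b=\sqrt\beta,\qquad p=e^{-\beta/2},\qquad u=b\,\theta,\qquad z_i=y_ix_i/\|x_i\|.$$

The randomized empirical margin error and the complexity of $u$ are

$$M(u)=\frac1n\sum_{i=1}^n\varphi\bigl(\langle u,z_i\rangle-b\bigr),\qquad E(u)=\frac{\|u\|^2}2+\ell,\qquad \ell=\log\frac{\log(n)^2}{\epsilon}\ge0.9 .$$

We also allow $\beta=0$ in these formulas. We study the two criteria

$$\mathcal C_\lambda(u)=M(u)+\frac{E(u)}{n\lambda},\qquad 1/n\le\lambda\le1,$$

$$\mathcal C(u)=M(u)+\sqrt{2\,\overline v\bigl(M(u)\bigr)\,\delta(u)}+2\delta(u),\qquad \delta(u)=\frac{\chi^2E(u)}n .$$

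Here $\chi=\cosh(1/\log n)\in[1,1.2]$, while $\overline v(q)=q(1-q)$ for $q\le1/2$ and $\overline v(q)=1/4$ otherwise.

For an i.i.d. sample, [2, Propositions 20.3–20.5] bound the expected error of $\theta$, with probability at least $1-\epsilon$, by an increasing function of $\mathcal C_\lambda(u)$. Tuning $\lambda$ gives the bound $\mathcal C(u)/[1-\varphi(b)]$, called $C_1$ there. (The printed formula for $C_1$ omits the summand $M$ required by Proposition 20.4. We restore it.)

Call $u$ a *$\zeta$-minimizer* of a criterion when its value exceeds the minimum by at most $\zeta$. The estimator of [2, Proposition 20.6] is a $\zeta$-minimizer of $C_1$, and $\zeta$ is added to its risk bound. We ask how small $\zeta$ can be made in a given time.

Say that a sample has *complexity at most $K$* for a criterion when this criterion has a global minimizer $u_*$ with $E(u_*)\le K$. Define the size $\omega$ of the penalty and an exponent $H$ by

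$$\text{for }\mathcal C:\qquad \omega=\sqrt{K/n},\qquad H=K+K^{3/4}n^{1/4}e^{-\beta/4}=K\bigl(1+\sqrt{p/\omega}\bigr),$$

$$\text{for }\mathcal C_\lambda:\qquad \omega=\frac K{n\lambda},\qquad H=K+n\lambda\,e^{-\beta/2}=K\bigl(1+p/\omega\bigr).$$

We always assume that $K\ge\ell$ and $\omega\le1$. A minimizer too complex to allow $\omega\le1$ gives a trivial risk bound.

**Proposition 1** *For either criterion, any $\beta\ge0$ and any $\zeta\in(0,1]$, a deterministic algorithm, given $K$, finds a $\zeta$-minimizer for every sample of complexity at most $K$. Its running time is polynomial in the size of the input and in*

$$\exp\bigl[H\log(n)^2\log(n/\zeta)^2\bigr].$$

The exponent $H$ cannot be improved beyond powers of $\log n$ and $2+\beta$. Recall that the exponential time hypothesis (ETH) excludes algorithms deciding the satisfiability of 3-CNF formulas with $m$ clauses in time $e^{o(m)}$ [6].

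**Proposition 2** *Assume ETH. There is a constant $A$ with the following property. Fix $\epsilon$ and one of the two criteria. Let $\beta$, $K$ and $\lambda$ be rational-valued functions of $n$, computable in time polynomial in $n$, and put $N=[(2+\beta)\log n]^A$. Assume that $K\ge N^2$ for large $n$, that $\omega\to0$, and that $H/N$ grows by at most a constant factor from $n$ to $n+1$. Take*

$$\zeta=n^{-1/2}\ \text{ for }\mathcal C,\qquad \zeta=n^{-2}\ \text{ for }\mathcal C_\lambda .\tag{1}$$

*Then no algorithm finds a $\zeta$-minimizer in time $\exp(H/N)$ for all large $n$ and all samples of complexity at most $K$. This holds even when $d\le n$ and the coordinates are rational numbers with $O(\log n)$ digits. Randomized algorithms are also excluded if ETH holds for them.*

Tuning $\lambda$ therefore makes accurate minimization easier. For bounded $\beta$ and the natural choice $\lambda=\sqrt{K/n}$, it lowers the exponent from $\sqrt{Kn}$ to $K^{3/4}n^{1/4}$. The margin helps as well: both exponents fall to the order of $K$ at $\beta=\log(n/K)$, where $e^{-\beta/2}$, which controls the bias $\varphi(b)$, meets the penalty $\sqrt{K/n}$. In particular, for $\beta=\log n$, fixed $\epsilon$ and a minimizer $\theta$ of bounded norm, Catoni's estimator can be computed to inverse polynomial accuracy in quasi-polynomial time.

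Germain et al. [5] minimize criteria of both kinds by gradient descent with random restarts, without a global guarantee. Thiemann et al. [12] give conditions for global minimization over unrestricted posteriors on a finite set of classifiers. The best general bound that we know for non-convex Lipschitz losses is due to Zhang et al. [14]. On a ball of squared radius $2K$, its exponent is $(K/\zeta^2)\log(K/\zeta)$, which is at least of order $n$ when $\zeta\le\sqrt{K/n}$. They also exclude polynomial time for the ramp loss, unless $\mathrm{RP}=\mathrm{NP}$. For $\mathcal C_\lambda$, the exponent $n\lambda$, without the factor $e^{-\beta/2}$, is the one suggested by the classical method for problems with few directions of negative curvature [13].

Ben-David and Simon [1] and Diakonikolas et al. [3] study a different problem, in which the classification error of the output is compared with the best margin error. Their exponent is essentially the squared inverse margin, and [3] shows it to be necessary. The term $K$ in $H$ is its counterpart. Our reduction for large $\beta$ is of their kind, as is the idea of guessing a few directions from the sample. To our knowledge, the second terms in $H$ are new, as upper and as lower bounds.

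Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c$ denotes a small positive absolute constant that may change from one use to the next.

### 1.1 The Criteria Near a Minimizer

Before proving Proposition 1, we describe the criteria around a minimizer. A minimizer of $\mathcal C$ also minimizes a criterion with a fixed temperature, and does so with room to spare.

**Proposition 3** *Let $u_*$ minimize $\mathcal C$, with $E(u_*)\le n$, and put $q=M(u_*)$. There is $\mu\asymp\sqrt{q/[nE(u_*)]}$ such that $F=M+\mu E$ satisfies*

$$F(u)-F(u_*)\ge\frac\mu{24}\Bigl(\sqrt{E(u)}-\sqrt{E(u_*)}\Bigr)^2,\qquad u\in\mathbb R^d.\tag{2}$$

*Proof* Put $V=\overline v(q)\in[q/4,q]$, $V'=\overline v\,'(q)\in[0,1]$, $\delta_*=\delta(u_*)\le1.44$, and

$$\lambda_*=\sqrt{\frac{2\delta_*}V},\qquad s=\frac{\delta_*}{\lambda_*}=\frac{\lambda_*V}2,\qquad k=\frac{\lambda_*V'}4,\qquad \mu'=\frac{2+1/\lambda_*}{1+2k},\qquad \mu=\frac{\chi^2\mu'}n .$$

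We have $1\le\lambda_*\mu'\le12$. The first inequality comes from $V'\le1$. The second is clear when $\lambda_*\le4$. When $\lambda_*>4$, it holds because $V<3/16$, so that $V'>1/2$. This gives the stated order of $\mu$.

Fix $u$, write $M$ and $\delta$ for $M(u)$ and $\delta(u)$, and put

$$\Delta=F(u)-F(u_*)=M-q+\mu'(\delta-\delta_*),\qquad x=\sqrt{1+V'(M-q)/V},\qquad y=\sqrt{\delta/\delta_*}.$$

As $\overline v$ is concave, $\overline v(M)\le Vx^2$. Hence $\sqrt{2\overline v(M)\delta}\le2sxy=sx^2+sy^2-s(x-y)^2$, and

$$0\le\mathcal C(u)-\mathcal C(u_*)\le(1+2k)\Delta-s(x-y)^2.\tag{3}$$

It is enough to show that $\Delta\ge s(y-1)^2/2$, which implies (2) since $\lambda_*\mu'\le12$.

This is clear if $\Delta\ge s|y^2-1|/2$. Otherwise, since $\Delta\ge0$ and $\mu'\delta_*\ge s$, the numbers $M-q$ and $y-1$ have opposite signs, and $|M-q|\ge s|y^2-1|/2$. Thus $|x^2-1|\ge k|y^2-1|$. If $y>1$, then $1-x\ge(1-x^2)/2\ge k(y-1)$. If $y<1$, the concavity of the square root gives

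$$x\ge\sqrt{1+k(1-y)}\ge1+(1-y)\bigl(\sqrt{1+k}-1\bigr).$$

In both cases $(x-y)^2\ge(1+k)(y-1)^2$, and (3) concludes the proof. □

For the rest of this section, $u_*$ is a minimizer of either criterion with $E(u_*)\le K$. We put $q=M(u_*)$ and $F=M+\mu E$, where $\mu$ is given by Proposition 3 for $\mathcal C$, and $\mu=1/(n\lambda)$ for $\mathcal C_\lambda$. In both cases $u_*$ minimizes $F$, and $\mu\lesssim1$. We also put $m_i=\langle u_*,z_i\rangle$ and $T=\sqrt{6\log n}$.

The next proposition says that, at a minimizer, few points lie where the loss is curved.

**Proposition 4** *We have $\mu\gtrsim n^{-3}$. Moreover, for any numbers $r_i$ with $|r_i|\le1/T$,*

$$\frac1n\sum_{i=1}^n\bigl(|\varphi''|+|\varphi^{(4)}|\bigr)(m_i-b+r_i)\lesssim T^4(\mu K+qp).$$

*Proof* The equation $\nabla F(u_*)=0$ reads

$$\mu u_*=\frac1n\sum_i\psi(m_i-b)\,z_i.\tag{4}$$

The bound on $\mu$ is obvious for $\mathcal C_\lambda$. For $\mathcal C$, we know that $\mu\gtrsim\sqrt q/n$. If $\|u_*\|\le1$, then $q\ge\varphi(1)$. If $\|u_*\|>1$, then (4), the inequality $\psi\lesssim\varphi^{5/6}$ and Jensen's inequality give $\mu\lesssim q^{5/6}$, so that $q\gtrsim n^{-3}$. In both cases $\mu\gtrsim n^{-5/2}$.

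For $|r|\le1/T$ and any $x$, treating separately $|x|\le T+1$ and $|x|>T+1$ gives

$$\psi(x+r)\lesssim\psi(x)+n^{-3},\qquad \bigl(1+|x+r|\bigr)^3\psi(x+r)\lesssim T^3\bigl[\psi(x)+n^{-3}\bigr].\tag{5}$$

At most a fraction $q/\varphi(1)$ of the indices satisfy $m_i\le1/T$, and for these $\psi(m_i-b)\lesssim p+n^{-3}$. When $m_i\le0$, we also have $|m_i|\psi(m_i-b)\le p\,|m_i|\psi(m_i)\le p$. Taking the scalar product of (4) with $u_*$, we obtain

$$\frac1{nT}\sum_{m_i>1/T}\psi(m_i-b)\le\mu\|u_*\|^2+\frac1n\sum_{m_i\le0}|m_i|\psi(m_i-b)\lesssim\mu K+qp .$$

Since $n^{-3}\lesssim\mu K$, it follows that $n^{-1}\sum_i\psi(m_i-b)\lesssim T(\mu K+qp)$. We conclude with (5), since $\varphi''(x)=x\psi(x)$ and $\varphi^{(4)}(x)=(x^3-3x)\psi(x)$. □

We can now show that a gradient step moves towards $u_*$, unless $u-u_*$ is well correlated with a sample point.

**Proposition 5** *There is an absolute constant $A_0$ such that, if $v=u-u_*$ satisfies*

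$$\|v\|\le\sqrt{2K}\qquad\text{and}\qquad\max_i|\langle v,z_i\rangle|\le\frac{\|v\|}{A_0T^2\sqrt H},$$

*then $\langle\nabla F(u),v\rangle\gtrsim\mu\|v\|^4/K$.*

*Proof* Put $f(t)=F(u_*+tv)-F(u_*)$, so that $f(0)=f'(0)=0$ and $f'(1)=\langle\nabla F(u),v\rangle$. Let $\rho=\max_i|\langle v,z_i\rangle|$. For large $A_0$ we have $2\rho\le1/T$, so Proposition 4 applies for all $t\in[0,2]$.

For $\mathcal C_\lambda$, we have $\mu K+qp\le\mu H$. Therefore

$$|f''(t)-\mu\|v\|^2|\lesssim T^4\mu H\rho^2\le\mu\|v\|^2/A_0^2 .$$

For large $A_0$ this gives $f'(1)\ge\mu\|v\|^2/2\ge\mu\|v\|^4/(4K)$.

For $\mathcal C$, consider $g(t)=f(t)/t^2=\int_0^1(1-s)f''(st)\,\mathrm ds$. It satisfies $|g''|\le\sup_{[0,2]}|f^{(4)}|/12$ on $[0,2]$. Since $f'(1)=2g(1)+g'(1)$, expanding $g(2)$ at $1$ gives

$$f'(1)\ge g(1)+g(2)-\frac1{24}\sup_{[0,2]}|f^{(4)}|.\tag{6}$$

(For convex functions, the third derivative is eliminated in a similar way in [9].) For $t\le2$ we have $E(u_*+tv)\le9K$, so that (2) yields

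$$g(t)\gtrsim\frac\mu K\Bigl(\langle u_*,v\rangle+\frac t2\|v\|^2\Bigr)^2.$$

The values of the bracket at $t=1$ and $t=2$ differ by $\|v\|^2/2$. Hence $g(1)+g(2)\gtrsim\mu\|v\|^4/K$.

On the other hand, $q/\mu\lesssim\sqrt{nK}$, so that $K(K+qp/\mu)\lesssim H^2$. Proposition 4 then gives

$$\sup_{[0,2]}|f^{(4)}|\lesssim T^4\,\frac{\mu H^2}K\,\rho^4\le\frac{\mu\|v\|^4}{A_0^4K}.$$

The result follows from (6) when $A_0$ is large. □

### 1.2 A Deterministic Algorithm

We return to the proof of Proposition 1. Put $r_{\min}=c\,\zeta^2/n$. Every point within distance $r_{\min}$ of $u_*$ is a $\zeta$-minimizer. Indeed, at such a point $M$ has changed by at most $r_{\min}$ and $E$ by at most $2\sqrt n\,r_{\min}$, so that either criterion has changed by $O(\sqrt{n\,r_{\min}})$.

Put $h=c\,r_{\min}^4n^{-5}$, and let $\widetilde\mu$ be the multiple of $h$ nearest to $\mu$. We describe a walk from $0$ that approaches $u_*$, measuring progress as in the analysis of the perceptron [10]. As long as $v=u-u_*$ has norm larger than $r_{\min}$, let $j\ge0$ be such that $r_j/2<\|v\|\le r_j$, where

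$$r_j=2^{-j}\sqrt{2K},\qquad\text{and put}\qquad\rho_j=\frac{r_j}{2A_0T^2\sqrt H}.$$

*Jumps.* If $|\langle v,z_i\rangle|\ge\rho_j$ for some $i$, move to $u\pm\rho_jz_i$. With the right sign, $\|v\|^2$ decreases by at least $\rho_j^2$.

*Gradient steps.* Otherwise, move to $u-hg$, where $g=\nabla M(u)+\widetilde\mu u$. Propositions 4 and 5 give $\langle\nabla F(u),v\rangle\gtrsim r_{\min}^4n^{-4}$. Moreover $|\langle g-\nabla F(u),v\rangle|\lesssim hn$ and $\|g\|^2\lesssim n$. If the constant in $h$ is small enough, then $\langle g,v\rangle\ge h\max\{1,\|g\|^2\}$, and $\|v\|^2$ decreases by at least $h^2$.

The walk thus ends within distance $r_{\min}$ of $u_*$ after at most $2n/h^2$ gradient steps. It makes at most $r_j^2/\rho_j^2=4A_0^2T^4H$ jumps for each of the $O(\log(n/\zeta))$ values of $j$.

The walk is determined by $\widetilde\mu$, by its length, and by the time, scale, index and sign of each jump. Each of these items has a number of possible values polynomial in $n/\zeta$. The algorithm tries all

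$$\exp\bigl[O\bigl(T^4H\log(n/\zeta)^2\bigr)\bigr]$$

such descriptions and returns the endpoint with the smallest criterion. Every step gains an inverse polynomial in $n/\zeta$, so rounding errors of a smaller inverse polynomial order affect only the constants. □

## 2 Lower Bounds

Proposition 2 comes from the following unconditional reduction.

**Proposition 6** *Let $\gamma\in(0,1)$, let $A$ be large enough in terms of $\gamma$, and put $D=(2+\beta)^A$. Consider either criterion, with rational parameters, $n$ even, $D\ell\le K$ and $\omega\le1/A$.*

*From a 3-CNF formula with $m\le H/D$ clauses, one can compute, in time polynomial in $n$ and in the size of the parameters, a sample of size $n$ and dimension at most $n$, whose coordinates are rational with $O(\log n)$ digits. If the formula is satisfiable, then*

1. *every minimizer of the criterion satisfies $E(u_*)\le K$;*
2. *with $\zeta$ as in (1), the signs of the coordinates of any $\zeta$-minimizer determine an assignment violating at most $\gamma m$ clauses.*

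We first build a function of five variables that encodes one Boolean constraint.

### 2.1 Double Wells Made of Gaussian Tails

Put $B=1+b$ and $S(x)=\min\{x^2,1\}$. For $\tau>0$ and $v\in\mathbb R^4$, let

$$\Gamma(v)=\sum_{j=1}^4S(v_j^2-\tau^2)+S\Bigl(\tau\sum_{j=1}^4v_j\Bigr).$$

This function vanishes exactly when $v\in\{\pm\tau\}^4$ and $\sum_jv_j=0$. Moreover, with the convention $\operatorname{sign}(0)=1$,

$$\sum_j\operatorname{sign}(v_j)\ne0\quad\Longrightarrow\quad\Gamma(v)\ge\tau^4/16\qquad(\tau\le1).\tag{7}$$

Indeed, either some $|v_j|$ is at distance more than $\tau/4$ from $\tau$, or $|\sum_jv_j|\ge\tau$.

**Proposition 7** *Let $0<\tau\le c$ and $\nu_0,\dots,\nu_4\in[0,1/10]$. There are linear forms $L_1,\dots,L_P$ on $\mathbb R\times\mathbb R^4$, of norm $O(B)$, where $P\asymp B^8/p$ depends only on $\beta$, such that the function*

$$\mathcal B(a,v)=\sum_{k=1}^P\varphi\bigl(L_k(a,v)-b\bigr)+\nu_0a^2+\sum_{j=1}^4\nu_jv_j^2$$

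*satisfies*

$$\mathcal B(a,v)-\min\mathcal B\gtrsim S(a-1)+\Gamma(v).$$

*The minimum is reached wherever the right-hand side vanishes. At these points, at least $P/4$ of the terms $\varphi(L_k-b)$ are at least $1/2$.*

*Proof* The coordinate $a$ will be held at $1$ and will supply offsets. We proceed in three steps.

*The wells.* For $t\in[1/2,1]$ and $\nu\in[0,1/10]$, consider the even function of one variable

$$U(v)=\sum_\pm\bigl[\varphi(2t\pm v)+\varphi(-t\pm v)\bigr]+\nu v^2 .$$

The derivative of $\sum_\pm\varphi(x\pm v)$ in $v$ is $2\psi(x)e^{-v^2/2}\sinh(xv)$. Hence $U'(\tau)=0$ if and only if

$$\nu=\tau^{-1}e^{-\tau^2/2}\bigl[\psi(t)\sinh(t\tau)-\psi(2t)\sinh(2t\tau)\bigr].\tag{8}$$

As $\tau\to0$, the right-hand side converges in $C^1([1/2,1])$ to $t\psi(t)-2t\psi(2t)$. This limit is negative at $1/2$ and larger than $0.13$ at $1$. Its derivative $(1-t^2)\psi(t)+2(4t^2-1)\psi(2t)$ is positive on $[1/2,1]$. So for $\tau\le c$, equation (8) has a unique solution $t$, which we choose.

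We have $U'(v)=2v\,h(v)\,Q(v^2)$, where

$$h(v)=\psi(t)e^{-v^2/2}\frac{\sinh(tv)}v,\qquad Q(v^2)=2e^{-3t^2/2}\cosh(tv)-1+\frac\nu{h(v)}.$$

The function $h$ is positive, and it decreases on $\mathbb R_+$ because $t\coth(tv)-1/v\le t^2v/3$. Thus $Q'\ge t^2e^{-3t^2/2}\gtrsim1$. Also $Q(\tau^2)=0$, and $h(v)\gtrsim1$ when $v^2\le2$. Integrating with respect to $v^2$, we get

$$U(v)-U(\tau)\gtrsim S(v^2-\tau^2).\tag{9}$$

Let $t_j$ be the solution of (8) for $\nu=\nu_j$, and define the sum of 18 terms

$$\mathcal B_1(a,v)=\sum_\pm\Bigl\{\varphi\Bigl((b+1)a-b\pm\tau\sum_jv_j\Bigr)+\sum_{j=1}^4\Bigl[\varphi\bigl((b+2t_j)a-b\pm v_j\bigr)+\varphi\bigl((b-t_j)a-b\pm v_j\bigr)\Bigr]\Bigr\}.$$

Let $g(a)$ be its common value at the zeros of $\Gamma$, and put $X(a,v)=\mathcal B_1(a,v)-g(a)$. The derivative formula above shows that $\sum_\pm\varphi(1\pm x)-2\varphi(1)\gtrsim S(x)$. Together with (9), this gives

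$$X(1,v)+\sum_j\nu_j(v_j^2-\tau^2)\gtrsim\Gamma(v).$$

An even function $f$ with $|f|\le1$ and $|f''|\le1$ satisfies $|f(v)-f(\tau)|\le2\sqrt{S(v^2-\tau^2)}$. We apply this, after normalization, to the terms in square brackets and to their derivatives in $a$. For the first pair of terms we use that they and their derivatives in $a$ are bounded and Lipschitz in $\tau\sum_jv_j$. We obtain $|X|\lesssim\sqrt\Gamma$ and $|\partial_aX|\lesssim B\sqrt\Gamma$, whence

$$|X(a,v)-X(1,v)|\lesssim B\sqrt{S(a-1)\,\Gamma(v)}.$$

By the inequality of arithmetic and geometric means, there is an absolute constant $A_1$ such that

$$X(a,v)+\sum_j\nu_j(v_j^2-\tau^2)\ge c\,\Gamma(v)-A_1B^2S(a-1).\tag{10}$$

*The anchor.* Put $k=1+B^2$, and let $s$ be the positive root of

$$(k^2-1)s^2-2b(k+1)s=2\log k.$$

Then $B^{-2}\lesssim s\lesssim B^{-1}$. The function $G(a)=\varphi(ksa-b)+\varphi(-sa-b)$ has derivative

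$$G'(a)=s\,\psi(sa+b)\bigl(1-e^{-Z(a)}\bigr),\qquad Z(a)=\tfrac12(k^2-1)s^2(a-1)(a-a_-),$$

where $a_-\in[-1,0)$. So $G$ increases up to $a_-$, decreases on $[a_-,1]$, and increases afterwards. It tends to $1$ at both ends of the line.

Put $\varrho=c/B^2$. When $|a-1|\le\varrho$, the quantity $|Z(a)|$ is at most a small constant. In the same range $Z'(a)\ge1/3$, $s(sa+b)\lesssim1$ and $\psi(sa+b)\gtrsim p$. Therefore

$$G''(a)=s\,\psi(sa+b)\Bigl[Z'(a)e^{-Z(a)}-s(sa+b)\bigl(1-e^{-Z(a)}\bigr)\Bigr]\gtrsim p/B^2,\qquad|a-1|\le\varrho .$$

In view of the variations of $G$, it follows that $G(a)-G(1)\gtrsim p/B^6$ whenever $|a-1|\ge\varrho$.

*Assembling the two.* Let $W$ be an integer such that $Wp/B^8$ lies between a large absolute constant and twice this constant. We have $0\le g\le18$, $|g'|\lesssim B$ and $|g''|\lesssim B^2$. Consider the equation

$$WG'(\kappa)+\bigl[g'(1)+2\nu_0\bigr]/\kappa=0.\tag{11}$$

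Its left-hand side is $O(B)$ at $\kappa=1$, and has derivative $\gtrsim Wp/B^2$ on $[1-\varrho,1+\varrho]$. So there is a root $\kappa$ with $|\kappa-1|\le\varrho/2$. By convexity,

$$W\bigl[G(\kappa)-G(1)\bigr]\le WG'(\kappa)(\kappa-1)\lesssim1 .$$

The function $Y(a)=WG(\kappa a)+g(a)+\nu_0a^2$ satisfies $Y'(1)=0$. On the interval $|\kappa a-1|\le\varrho$, which contains $1$, we have $Y''\gtrsim Wp/B^2$. Outside it, $Y(a)-Y(1)\ge c\,Wp/B^6-O(1)$. Our choice of $W$ thus ensures that

$$Y(a)-Y(1)\ge(A_1B^2+1)\,S(a-1),\qquad a\in\mathbb R.\tag{12}$$

Take the 18 forms of $\mathcal B_1$, together with $W$ copies of each of the forms $ks\kappa a$ and $-s\kappa a$. Adding (10) and (12) proves the stated inequality, and both are equalities when $a=1$ and $\Gamma(v)=0$. At such points, the $W\ge P/4$ terms $\varphi(-s\kappa-b)$ are at least $1/2$. □

Equations (8) and (11) are monotone, with derivatives bounded away from zero. Bisection therefore gives the coefficients of the forms to any inverse polynomial accuracy in polynomial time.

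### 2.2 From Formulas to Samples

We now prove Proposition 6. The constant $A$ is chosen last, so that $D$ exceeds any fixed multiple of any fixed power of $B$. Note that $n\ge K\ge0.9D$ is then large.

All labels are $+1$. We assume that the formula is satisfiable, and write $\mathrm{viol}(u)$ for the fraction of clauses violated by the assignment read from $u$. Both criteria are at least $E/n$, and at most $5$ at the origin. So we need only consider points with $E(u)\le6n$.

We use two constructions, whose ranges overlap. Each comes with a reference point $u^\circ$, built from a satisfying assignment, such that

$$E(u^\circ)\le K/\sqrt D.\tag{13}$$

**First construction: $p\ge\omega/20$.** In this range $H\lesssim Kp/\omega$ for both criteria.

Code truth values by signs, a variable being true when it equals a reference sign $\sigma_0$. Exactly one of three literals $l_1,l_2,l_3$ is then true if and only if $l_1+l_2+l_3+\sigma_0=0$.

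We use the classical reduction to constraints of this kind [11]. A clause $l_1\vee l_2\vee l_3$ holds if and only if four new variables $\sigma_1,\dots,\sigma_4$ can be chosen so that each of the triples

$$(-l_1,\sigma_1,\sigma_2),\qquad(\sigma_2,l_2,\sigma_3),\qquad(\sigma_3,\sigma_4,-l_3)$$

contains exactly one true literal. This gives $3m$ equations, each with four signed terms, in at most $8m$ variables. Every violated clause forces a violated equation.

Introduce one real coordinate $v_j$ for each variable, and a common coordinate $a$. To each equation, attach the $P$ forms of Proposition 7, applied to $a$ and to its four signed coordinates, with

$$\tau^2=\frac K{HD^{1/16}}.$$

The numbers $\nu_j$ are specified below. Let $R\asymp B$ bound the norms of all the forms. Represent each form $L$ by the pair of unit vectors

$$\Bigl(L/R,\ \pm\sqrt{1-\|L\|^2/R^2}\;e\Bigr),$$

where $e$ is a new basis vector.

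Since $Pm\lesssim B^8K/(\omega D)$ and $K/\omega\le n$, we have $6Pm\le n$. Repeat the whole list $\lfloor n/(6Pm)\rfloor$ times, and complete it to $n$ points with pairs $(0,\pm e)$. Every pair, including the repeated ones, gets its own vector $e$. The dimension is at most $1+8m+n/2\le n$.

Write $u=(Ra,Rv,\xi)$, where $\xi$ collects the new coordinates, and put $M_0(a,v)=M(Ra,Rv,0)$. Each equation enters $M_0$ with weight

$$w=\frac2n\Bigl\lfloor\frac n{6Pm}\Bigr\rfloor\ge\max\Bigl\{\frac1{6Pm},\frac2n\Bigr\}.$$

Put $\mu_0=0$ for $\mathcal C$ and $\mu_0=1/(n\lambda)$ for $\mathcal C_\lambda$. For a coordinate that occurs in $o$ equations, take $\nu=\mu_0R^2/(2wo)$. This is admissible, since $\mu_0R^2Pm\lesssim B^{10}/D$. Summing Proposition 7 over the equations, we find a number $q_0$ such that

$$M_0(a,v)+\frac{\mu_0R^2}2\bigl(a^2+\|v\|^2\bigr)\ge q_0+c\,w\sum_{\text{equations}}\bigl[S(a-1)+\Gamma\bigr].\tag{14}$$

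If $\sigma$ solves the equations, the left-hand side equals $q_0$ at $(a,v)=(1,\tau\sigma)$. We take $u^\circ=(R,R\tau\sigma,0)$, which satisfies (13) because $m\tau^2\le K/D$. For $\mathcal C$, the last assertion of Proposition 7 gives $q_0\ge1/8$.

By (7), the last term of (14) is at least $\alpha\,\mathrm{viol}(u)$, where $\alpha\asymp\tau^4p/B^8$. From the definition of $H$,

$$\alpha\gtrsim\frac{\omega}{B^8D^{1/8}}\ \text{ for }\mathcal C,\qquad\alpha\gtrsim\frac{\omega^2}{pB^8D^{1/8}}\ge\frac{K^2}{n^2B^8D^{1/8}}\ \text{ for }\mathcal C_\lambda.\tag{15}$$

Since $|\varphi''|\le1/4$, each pair satisfies $\varphi(x+y)+\varphi(x-y)\ge2\varphi(x)-y^2/4$. Therefore

$$M(u)\ge M_0(a,v)-\frac{\|\xi\|^2}{4n}.\tag{16}$$

Finally, replace the points by rational ones whose directions are within $n^{-6}$ of the exact ones. This changes $M$ by at most $\eta=n^{-5}$ in the region $E\le6n$.

**Second construction: $p\le\omega/12$.** Now $b\ge1$ and $m\le2K/D$. Use a coordinate $a$ and one coordinate for each variable of the formula, whose sign is its truth value. To a clause with signed coordinates $l_1,l_2,l_3$, attach the eleven forms

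$$\pm l_j-a\quad(j=1,2,3),\qquad l_1+l_2+l_3+3a,\qquad a\ \text{ (four times)}.$$

The points $x_i$ are the coefficient vectors of these forms. Repeat the list $\lfloor n/(11m)\rfloor$ times, and complete it with copies of the form $a$.

At least three of the eleven forms are non-positive. If exactly three are, then $a>0$, all $|l_j|>a$, and $l_1+l_2+l_3>-3a$, so that the clause is satisfied. A non-positive form has loss at least $1-\varphi(b)\ge1-p/2$. With $q_0=3m\lfloor n/(11m)\rfloor/n\ge1/8$, $\alpha=1/22$ and $\eta=p/2$, we get

$$M(u)\ge q_0+\alpha\,\mathrm{viol}(u)-\eta.\tag{17}$$

For a satisfying assignment $\sigma$, take $u^\circ=10b\,(1,2\sigma)$. It satisfies (13). Three points per clause are misclassified, and all the others have $\langle u^\circ,z_i\rangle\ge2b$. Hence $M(u^\circ)\le q_0+\eta$.

**Conclusion for $\mathcal C$.** In both constructions $q_0\ge1/8$, $2\eta\le\omega/12$, and

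$$M(u^\circ)\le q_0+\eta,\qquad M(u)\ge q_0+\alpha\,\mathrm{viol}(u)-\eta-\delta(u).$$

In particular $M+\delta\ge1/16$. Since $\overline v(M)\ge M/4$, we have

$$\sqrt{2\overline v(M)\delta}+\delta\ge\sqrt{\delta(M+\delta)/2}\ge\sqrt\delta/6 .$$

By (13), $\mathcal C(u^\circ)\le q_0+\eta+4\omega D^{-1/4}$. Any $\zeta$-minimizer therefore satisfies

$$\alpha\,\mathrm{viol}(u)+\frac16\sqrt{E(u)/n}\le\zeta+2\eta+4\omega D^{-1/4}.$$

For $\zeta=0$ the right-hand side is at most $\omega/6$, so that $E(u)\le K$.

For $\zeta=n^{-1/2}\le2\omega D^{-1/2}$, the right-hand side is $O(\omega D^{-1/4})$ in the first construction, and at most $\omega$ in the second. It is thus at most $\alpha\gamma$, by (15) in the first case and because $\omega\le1/A$ in the second.

**Conclusion for $\mathcal C_\lambda$.** In the second construction, comparison with $u^\circ$ and (17) show that a $\zeta$-minimizer satisfies

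$$\alpha\,\mathrm{viol}(u)+\frac{E(u)}{n\lambda}\le\zeta+p+\frac\omega{\sqrt D}\le\zeta+\omega .$$

Both assertions follow, since $n^{-2}\le\omega\le1/A$.

In the first construction, (14), (16) and $\lambda\le1$ show that a $\zeta$-minimizer satisfies

$$c\,w\sum_{\text{equations}}\bigl[S(a-1)+\Gamma\bigr]+\frac{\|\xi\|^2}{4n}\le\zeta+2n^{-5}.$$

For $\zeta=n^{-2}$, (15) gives $\mathrm{viol}(u)\le\gamma$. For $\zeta=0$, the bound $w\ge2/n$ gives $|a|\le2$, $v_j^2\le\tau^2+1/n$ and $\|\xi\|\le1$. Hence $E(u)\lesssim B^2(1+m\tau^2)+\ell\lesssim B^2K/D$, so that $E(u)\le K$. This ends the proof of Proposition 6. □

*Proof of Proposition 2* Dinur's PCP theorem [4] provides a constant $\gamma>0$ and a polynomial time map with the following properties. It sends 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m_0\log(m_0)^{O(1)}$ clauses, and it preserves satisfiability. If the original formula is unsatisfiable, every assignment violates more than a fraction $\gamma$ of the new clauses. Under ETH there is therefore a constant $A_2$ such that these two cases cannot be distinguished, for formulas with $m$ clauses, in time $\exp[O(m/\log(m)^{A_2})]$.

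Take $A\ge\max\{A_2,1\}$ large enough for Proposition 6. The conditions of that proposition on the parameters hold for large $n$. The quantity $H/D=\log(n)^AH/N$ tends to infinity with bounded successive ratios. Given a formula with $m$ clauses, we can thus find an even $n$ such that $m\le H/D=O(m)$.

Build the sample of Proposition 6, and run the supposed algorithm for $\exp(H/N)$ steps. Accept if it returns a point that gives an assignment violating at most $\gamma m$ clauses. This procedure distinguishes the two cases. As $H/N\ge\log n$ and $m\le n$, its total time is

$$\exp\bigl[O(H/N)\bigr]\le\exp\bigl[O\bigl(m/\log(m)^A\bigr)\bigr],$$

a contradiction. The same argument applies to randomized algorithms. □

These lower bounds concern the minimization of the criteria, and hence the computation of Catoni's estimator. They do not show that every accurate classifier is as hard to find. Indeed, if $E(u)\le K$, Markov's inequality shows that the posterior indexed by $u$ gives mass at least $1/(n+1)$ to the classifiers with empirical error at most $M(u)+1/n$. By the Cauchy–Schwarz inequality, the prior gives them mass at least $(n+1)^{-2}e^{-2K}$. Sampling from the prior finds one of them in expected time $e^{2K}$ times a polynomial, although it does not produce a small value of $\mathcal C$.

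When the parameters are powers of $n$, Propositions 1 and 2 give the exact exponents.

**Corollary 1** *Assume ETH. Fix $\epsilon$ and rational numbers $\kappa\in(0,1)$ and $s\ge0$. Let $K\asymp n^\kappa$, $\beta=s\log n+O(1)$ and $\lambda\asymp\sqrt{K/n}$ be rational and computable in polynomial time. Put*

$$h=\max\Bigl\{\kappa,\ \frac{1+3\kappa-s}4\Bigr\}\ \text{ for }\mathcal C,\qquad h=\max\Bigl\{\kappa,\ \frac{1+\kappa-s}2\Bigr\}\ \text{ for }\mathcal C_\lambda .$$

*On samples of complexity at most $K$ and of polynomial bit size, an $n^{-2}$-minimizer can be found in time $\exp(n^{h+o(1)})$, and cannot be found in time $\exp(n^{h'})$ for any $h'<h$.*

*Proof* We have $H\asymp n^h$ and $\omega\asymp n^{(\kappa-1)/2}$, while $N$ is at most a power of $\log n$. Both propositions apply. □

## References

1. Ben-David, S., Simon, H.U.: Efficient learning of linear perceptrons. In: Advances in Neural Information Processing Systems, vol. 13 (2000)
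2. Catoni, O.: PAC-Bayes bounds for supervised classification. In: Vovk, V., et al. (eds.) Measures of Complexity, Chap. 20. Springer (2015)
3. Diakonikolas, I., Kane, D.M., Manurangsi, P.: Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335 (2019)
4. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), article 12 (2007)
5. Germain, P., Lacasse, A., Laviolette, F., Marchand, M.: PAC-Bayesian learning of linear classifiers. In: ICML 2009, pp. 353–360 (2009)
6. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
7. Langford, J., Shawe-Taylor, J.: PAC-Bayes & margins. In: Advances in Neural Information Processing Systems, pp. 423–430 (2002)
8. McAllester, D.: Simplified PAC-Bayesian margin bounds. In: COLT 2003, pp. 203–215 (2003)
9. Nesterov, Yu.: Implementable tensor methods in unconstrained convex optimization. Math. Program. **186**, 157–183 (2021)
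10. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
11. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978, pp. 216–226 (1978)
12. Thiemann, N., Igel, C., Wintenberger, O., Seldin, Y.: A strongly quasiconvex PAC-Bayesian bound. In: Algorithmic Learning Theory (2017)
13. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
14. Zhang, Y., Lee, J.D., Wainwright, M.J., Jordan, M.I.: Learning halfspaces and neural networks with random initialization. arXiv:1511.07948 (2015)
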